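# Provable Advantage of Data Replay over Joint Training: A Computational Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint training on the pooled data of all tasks is the customary upper benchmark in continual learning, and full data replay is regarded as a way of approaching it. We show that the comparison can be reversed. We study $M$ binary tasks in a signal-plus-noise model with signal strength $\alpha$, dimension $d$ and about $n$ examples per task. In an explicit high-dimensional regime, joint training undergoes an all-or-nothing transition at $M_*=n\alpha^4/d$ tasks. Below $(1-\varepsilon)M_*$, a polynomial of polylogarithmic degree in the shuffled buffer classifies every task almost perfectly. Above $(1+\varepsilon)M_*$, no polynomial of degree up to a power of $d$ improves on the trivial predictor for any task, although exhaustive search still succeeds. In contrast, gradient descent with full replay on a two-layer network, warm-started as the tasks arrive, learns and retains up to $\exp(d^{c})$ tasks in time $\mathrm{poly}(M,d)$. It uses no task labels, frozen weights or added neurons. Thus forgetting with unlimited memory can be a computational phenomenon, and the order of arrival is a resource that gradient descent can exploit.

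## 1 Introduction

A continual learner receives tasks one after another and must stay accurate on all of them. The strongest form of replay stores every example and always trains on the whole buffer. It is then natural to expect that nothing is lost by discarding the old weights and retraining on the shuffled buffer. Such joint training is the standard reference point for continual methods. Retraining is competitive even with small buffers (Prabhu et al., 2020), and warm starts are known to harm generalization (Ash and Adams, 2020).

Ding, Xu and Ji (2026) studied full replay in a signal-plus-noise model. They argued that the noise of later tasks can overwhelm an earlier signal even when nothing is discarded, and that the order of the tasks affects what is learned. Their analysis concerns one network and one optimizer, which leaves two basic questions. Is forgetting under full replay a defect of the algorithm, or a barrier that other algorithms also meet? And does the order of arrival provide anything that a better learner could not extract from the buffer?

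We answer both questions, with low-degree polynomials as the model of efficient joint training.

- **Joint training forgets at a sharp threshold.** When the number of tasks crosses $M_*=n\alpha^4/d$, the best low-degree risk on every task jumps from $0$ to that of the trivial predictor. This includes a first task that was learned almost perfectly and whose data are all still stored. The lower bound permits arbitrary dependence on the test input.
- **Warm-started replay crosses the threshold.** We analyze the entire trajectory of gradient descent on the pooled logistic loss, for a two-layer network with cubic activation and radial units. Each arriving task recruits exactly one neuron, and no task is ever forgotten, for up to $\exp(d^c)$ tasks.
- **The resulting gap is large.** For $M\gg\alpha^2$, low-degree joint training needs at least about $Md/\alpha^4$ examples per task. Replay needs fewer than $d$ throughout its range of $M$.

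## 2 Related Work

**Replay and Joint Training.** Much of the theory of forgetting and replay concerns linear regression (Evron et al., 2022; Banayeeanzade et al., 2024). There, full replay trained to convergence coincides with joint training. The hardness results of Knoblauch et al. (2020) and Chen et al. (2022) describe costs of learning sequentially. Wu et al. (2023) question the status of joint training as an upper bound when tasks conflict. Our tasks do not conflict: one classifier solves all of them.

**Benefits of Ordered Data.** Abbe et al. (2023) prove that a curriculum reduces the number of noisy gradient steps needed to learn parities. Their examples go from easy to hard, whereas our tasks are exchangeable. That grouped samples help in learning mixtures is an older observation (Lee et al., 2013). Assigning units to tasks is also an old idea, usually implemented by a novelty test (Platt, 1991) or a router (Li et al., 2024). In our network it results from a race among cubic neurons, a mechanism that we take from Allen-Zhu and Li (2020).

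**Low-Degree Polynomials and Clustering.** Failure of low-degree polynomials is a standard form of evidence for computational hardness (Kunisky et al., 2019; Schramm and Wein, 2022), although it does not imply hardness in every problem (Holmgren and Wein, 2021). Our $M_*$ is the spectral threshold of Baik et al. (2005). Lesieur et al. (2016) predicted that it is the computational threshold for Gaussian clustering. Even et al. (2024, 2025) proved low-degree hardness of clustering at this threshold, the later paper with the exact constant, and showed that unbounded computation goes further. Chin et al. (2025) treat block models with many communities, and Carpentier and Verzelen (2026) treat lower dimensions.

## 3 Preliminaries

**Problem Setup.** All limits are taken as $d\to\infty$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-d^{\Omega(1)})$.

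**Definition 1 (Data Distribution).** The task signals $\mu_1,\mu_2,\dots$ are independent $\mathcal N(0,\alpha^2I_d/d)$ vectors. An example $(x,y)\sim\mathcal D_m$ has a uniform label $y\in\{\pm1\}$ and input
$$x=y\mu_m+\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
The training set $S_m$ consists of $n_m$ independent examples, where the $n_m$ are independent $\mathrm{Poisson}(n)$ variables.

We identify an example with its *signed input* $z=yx\sim\mathcal N(\mu_m,I_d)$, which is independent of $y$. Ding et al. place the signal in a separate noiseless patch. We add it to the noise, since otherwise a general algorithm could read it off one example.

**Learner Model.** With $\sigma(u)=\max(u,0)^3$, the network is
$$F(W,x)=\sum_{r=1}^R\Big[\sigma\big(\beta_r-\gamma\|w_r\|^2+\langle w_r,x\rangle\big)-\sigma\big(\beta_r-\gamma\|w_r\|^2-\langle w_r,x\rangle\big)\Big].\tag{1}$$
The biases $\beta_r$ are random and fixed, and all $w_r$ are trained. The units are radial: $\langle w,x\rangle-\gamma\|w\|^2$ is proportional to $\|x\|^2-\|x-2\gamma w\|^2$. Note that $yF(W,x)=F(W,z)$.

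**Data Replay Training.** Start from $W=0$. Stage $m$ continues from the current weights and takes $T$ gradient steps of size $\eta$ on
$$\mathcal L_m(W)=\frac1n\sum_{z\in S_1\cup\dots\cup S_m}\log\big(1+e^{-F(W,z)}\big)+\frac\lambda2\|W\|_F^2.\tag{2}$$
This objective is symmetric in the stored examples. The order enters only through the warm start.

**Joint Training.** We compare with learners that see the same data without the order.

**Definition 2 (Joint Learner).** A joint learner knows $M,n,\alpha$, receives $S_1\cup\dots\cup S_M$ in uniformly random order, and outputs a predictor $F$. It has *degree at most $D$* if $F(x)$ is a polynomial of degree at most $D$ in the training inputs whenever the buffer size, the labels, the random seed and $x$ are fixed. Its risk on task $k$ is
$$\mathcal R_k=\mathbb E\,(y-F(x))^2,\qquad (x,y)\sim\mathcal D_k,$$
where the expectation also covers the signals and the training data.

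The predictor $F=0$ has risk $1$. By *catastrophic forgetting* we mean that $\mathcal R_k$ rises from $o(1)$ to at least $1-o(1)$ as tasks are added. No learner is told the task of a test input.

## 4 Main Results

We first fix the regime of the data.

**Condition 1.** We have $\alpha=d^a$ and $n=d^b$ for constants with $1/6<a<1/4$ and $2-6a<b<1$. We set
$$M_*=n\alpha^4/d,\qquad \Delta=(b+6a-2)/2\in(0,1/4),\qquad c=\Delta/40.$$

The condition implies $d/n\ll\alpha^2\ll M_*\ll\alpha^4\ll d$, each time by a power of $d$. For example, $\alpha=d^{0.2}$ and $n=d^{0.9}$ give $M_*=d^{0.7}$.

**Theorem 1.** *Assume Condition 1 and fix $\varepsilon\in(0,1)$. The following hold for every $k\le M$.*

- *(Retention) If $M\le(1-\varepsilon)M_*$, a polynomial-time joint learner of degree $O(\log^2d)$ has $\mathcal R_k=o(1)$.*
- *(Catastrophic Forgetting) If $M\ge(1+\varepsilon)M_*$, every joint learner of degree at most $d^{(1-4a)/30}$ has $\mathcal R_k\ge1-o(1)$.*
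- *(No Statistical Barrier) If $M\le\exp(d^c)$, a joint learner with unbounded computation has $\mathcal R_k=o(1)$.*

**Cumulative Noise Is a Computational Obstacle.** In terms of $\mathrm{SNR}=\alpha/\sqrt d$, the threshold is $M_*=nd\cdot\mathrm{SNR}^4$. Beyond it, the examples of an old task remain in the buffer and still determine its classifier, but they are hidden among those of the other tasks.

The proof of the second statement uses only $a<1/4$, $\alpha^2=o(M)$ and $1\le n\le Md/((1+\varepsilon)\alpha^4)$. So for $M\gg\alpha^2$, low-degree joint training requires $(1-o(1))Md/\alpha^4$ examples per task, even if $n$ is allowed to leave Condition 1.

We next turn to replay.

**Condition 2.** The width satisfies $M\le R\le\exp(d^c)$. Let $K=R^2d$ and $\beta=K^{-A}$, where $A$ is a sufficiently large absolute constant. The biases are independent and uniform on $[\beta,2\beta]$, and
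$$\gamma=\alpha^2d^{-\Delta/4},\qquad \lambda=\beta^2,\qquad 0<\eta\le\lambda,\qquad \eta T\ge\lambda^{-2}.$$

**Theorem 2.** *Assume Conditions 1 and 2, and train (1) by full data replay on (2). For large $d$, with probability at least $1-2/d$ over the signals, data and biases, the following holds. For every $k\le M$ and every iterate $W$ from the end of stage $k$ to the end of stage $M$,*
$$\mathbb P_{(x,y)\sim\mathcal D_k}\{yF(W,x)\le0\}\le\exp(-d^c).$$
*With $R=M$, $\eta=\lambda$ and $T=\lceil\lambda^{-3}\rceil$, training takes $\mathrm{poly}(M,d)$ arithmetic operations.*

**Replay Outperforms Joint Training.** Take $M=d^C$ for any constant $C\ge1$. Replay learns every task in polynomial time. After the same examples are shuffled, no learner of degree $d^{(1-4a)/30}$ learns any task.

This difference does not come from restricting only one side to low degree. Given the task boundaries, the polynomial $\sum_m\big(\sum_{z\in S_m}\langle z,x\rangle/(n\alpha^2)\big)^q$ has risk $o(1)$ for any odd constant $q>C/a$. Indeed, the term of the correct task converges to $y$ in $L^2$, and each other term has norm $O(\alpha^{-q})$. Theorem 2 shows that gradient descent obtains this benefit without task labels, from an objective that contains none.

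**Comparison with Existing Work.** Ding et al. (2026) compare task orders for one algorithm. We compare having an order with having none, against a whole class of algorithms. To our knowledge, this is the first such separation in favor of gradient-trained replay.

The location of the clustering threshold is due to the works cited in Section 2, and the two positive statements of Theorem 1 adapt known clustering methods. The lower bound of Even et al. (2025) concerns whether two given points share a cluster. It does not directly bound a predictor, which need not cluster the buffer, can use the labels, and can be arbitrarily nonlinear in the test input. Lemma 1 below provides that bound.

**Scope.** The lower bound is unconditional for low-degree learners under squared risk. Reading it as hardness for all polynomial-time joint learners, including gradient descent from scratch, relies on the low-degree heuristic. Theorem 2 is unconditional, but it uses the radial term in (1), and we have not optimized its polynomial running time.

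## 5 Data Replay with $M$ Tasks

This section states the three main lemmas. Full proofs are in Appendix A.

For joint training, condition on the buffer size $N$. The task indices $k_1,\dots,k_N$ of the shuffled examples are then independent and uniform. Let $\bar\mu=M^{-1}\sum_m\mu_m$ and $\nu_m=\mu_m-\bar\mu$. After subtracting $\bar\mu$, the signed training inputs and a signed test input from task 1 are
$$Y_i=\nu_{k_i}+\xi_i,\qquad u=\nu_1+\xi_0 .$$

**Lemma 1 (A Test Input Cannot Locate Its Task).** *Let $\delta=\alpha^4/d$, $N\le M^2/\delta$ and $2\le D\le\delta^{-1/30}$. For large $d$, every $u$ with $\|u\|^2\le2d$ and every polynomial $f$ of degree at most $D$ satisfy*
$$\big|\mathbb E[f(Y)\mid u]-\mathbb Ef(Y)\big|\le2\delta^{1/30}\,\mathbb E[f(Y)^2\mid u]^{1/2}.$$

A low-degree learner can therefore extract only $\bar\mu$, which is too short to be useful.

For replay, number the neurons so that $\beta_1>\dots>\beta_R$. Let $\bar z_k$ be the mean of $S_k$, and put $\rho=d^{-\Delta/2}$ and $L=\log(1/\lambda)$. Define the closed convex cone
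$$\mathcal C_k=\Big\{w:\ \Big\|w-\theta\frac{\bar z_k}{\|\bar z_k\|^2}\Big\|\le\frac{\rho\,\theta}{4\sqrt d},\ \text{ where }\theta=\langle w,\bar z_k\rangle\Big\},$$
and write $\theta_k=\langle w_k,\bar z_k\rangle$. We use the following terms.

- Neuron $k$, and task $k$, are *settled* if $w_k\in\mathcal C_k$ and $0.95L\le\theta_k^3\le2L$.
- Neuron $r$ is *small* if $\|w_r\|\le\sqrt\beta$.
- An iterate of stage $m$ is *regular* if all neurons $k<m$ are settled, all neurons $r>m$ are small, and neuron $m$ either is small or has $w_m\in\mathcal C_m$ and $\theta_m^3\le2L$.

The next two lemmas are deterministic on the event of Lemma 4 in the appendix.

**Lemma 2 (Continual Retention).** *After a gradient step from a regular iterate, every settled neuron is still settled.*

A settled neuron is exactly silent on the other tasks, so they cannot move it. Replay of its own task supplies the force that balances weight decay.

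**Lemma 3 (One Neuron per Task).** *Suppose stage $m$ starts with neurons $1,\dots,m-1$ settled and $\|w_r\|\le\beta^{3/2}$ for $r\ge m$. Then all its iterates are regular. It ends with neuron $m$ settled and $\|w_r\|\le\beta^{3/2}$ for $r>m$.*

The old examples have tiny loss, so the unused neurons effectively see only the new task. They follow rescaled copies of one trajectory that blows up in finite time. The neuron with the largest bias escapes first and fits the task, after which weight decay returns the others to the origin.

## 6 Conclusion

Storing every example does not preserve everything that a task sequence offers. In our model, shuffling the buffer limits low-degree learners to $M_*$ tasks, while warm-started replay retains $\exp(d^c)$ tasks. It remains open to obtain the same separation for ReLU networks and correlated tasks, and to base the lower bound on a standard cryptographic assumption.

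## A Proof of Main Results

Throughout, $d$ is sufficiently large. Auxiliary symbols are local to the proof in which they appear.

### A.1 Proof of Lemma 1

The first step is the Jensen argument of Schramm and Wein (2022), applied conditionally on $u$. As in Even et al. (2025), we then integrate out the signals given the task indices.

**Step 1: reduction to a power series.** Write $Y=X+\Xi$, where $X_i=\nu_{k_i}$. For $t=(t_1,\dots,t_N)\in(\mathbb R^d)^N$, let
$$\Lambda(t)=\mathbb Ee^{\langle t,X\rangle},\qquad \Lambda_u(t)=\mathbb E[e^{\langle t,X\rangle}\mid u].$$
For a polynomial $P=\sum_\iota P_\iota t^\iota$, define $\|P\|_*^2=\sum_\iota\iota!\,P_\iota^2$.

The polynomial $\hat f=\Lambda_u(\partial)f$ satisfies $\hat f(\Xi)=\mathbb E[f(Y)\mid u,\Xi]$. Hence
$$\mathbb Ef(Y)-\mathbb E[f(Y)\mid u]=\mathbb E_\Xi\big[(\Lambda/\Lambda_u-1)(\partial)\hat f(\Xi)\big].$$
The Hermite expansion and Jensen's inequality give
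$$\sum_\iota\frac{(\mathbb E\,\partial^\iota\hat f(\Xi))^2}{\iota!}=\mathbb E\hat f(\Xi)^2\le\mathbb E[f(Y)^2\mid u].$$
By Cauchy–Schwarz, it suffices to bound the norm of the part of $\Lambda/\Lambda_u$ of degrees $1,\dots,D$ by $2D^{14}\sqrt\delta$, which is at most $2\delta^{1/30}$.

**Step 2: expansion over graphs.** Set $s=\alpha^2/d$, $\omega=1+s(1-1/M)$, $k_0=1$ and $J_{ij}=\mathbf 1\{k_i=k_j\}-1/M$. The vector $u\sim\mathcal N(0,\omega I)$ is independent of the $k_i$. Gaussian conditioning gives
$$\Lambda_u(t)=\mathbb E_{k}\exp\Big(\frac s2\sum_{i,j}J_{ij}\langle t_i,t_j\rangle+\frac s\omega\sum_iJ_{0i}\langle t_i,u\rangle-\frac{s^2}{2\omega}\sum_{i,j}J_{0i}J_{0j}\langle t_i,t_j\rangle\Big),$$
with $i,j\in[N]$. The formula for $\Lambda$ contains only the first sum. The diagonal terms of that sum are deterministic and cancel in the ratio.

Call $J_{ij}$ (with $i\ne j$), $J_{0i}$ and $J_{0i}J_{0j}$ *items* of types 1, 2 and 3. Regard their multipliers in the exponent as independent indeterminates. Taylor's formula gives $\Lambda/\Lambda_u=\sum_{p,q,r}P_{pqr}$, where
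$$P_{pqr}=\frac{(s/2)^p(s/\omega)^q(-s^2/2\omega)^r}{p!\,q!\,r!}\sum_{\text{lists}}\mathsf T(\text{list})\prod_{\text{types }1,3}\langle t_i,t_j\rangle\prod_{\text{type }2}\langle t_i,u\rangle .$$
The sum is over ordered lists of $p$, $q$ and $r$ items of the three types, and $\mathsf T$ is the corresponding mixed derivative of the ratio at zero. The degree of $P_{pqr}$ is $g=2p+q+2r$, and we assume $1\le g\le D$. Expanding the reciprocal as a geometric series yields
$$\mathsf T=\sum_{(B_0,\dots,B_l)}(-1)^l\prod_{h=0}^l\mathsf m(B_h).\tag{3}$$
Here $\mathsf m(B)$ is the expected product of the items in $B$. The sum is over ordered partitions of the list in which $B_1,\dots,B_l$ are nonempty and $B_0$ contains only items of type 1.

Associate with a list the multigraph $H$ that has one edge for each factor $J$, with root $0$. It has $e=p+q+2r$ edges. Let $v$ be its number of non-root vertices, and let $\chi=e-v$.

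**Step 3: size of a coefficient.** If $H$ has a component not containing the root, then $\mathsf T=0$. To see this, set all indeterminates outside the list to zero. That component then contributes the same factor to the numerator and the denominator, so the ratio does not depend on its indeterminates.

Next, $\mathsf m(B)=0$ if some non-root vertex has degree one in $B$, because $\mathbb E[J_{ij}\mid k_j]=0$. In general,
$$0\le\mathsf m(B)\le M^{-\operatorname{rk}B},\tag{4}$$
where $\operatorname{rk}B$ is the number of edges in a spanning forest. Indeed, by symmetry we may take $k_0$ uniform. Inserting $J_{ij}=M^{-1}\sum_{h=1}^{M-1}\exp(2\pi\mathrm i\,h(k_i-k_j)/M)$ shows that $M^{e(B)}\mathsf m(B)$ counts the nowhere-zero $\mathbb Z_M$-flows on $B$, where $e(B)$ is its number of edges. The number of all flows is $M^{e(B)-\operatorname{rk}B}$.

Suppose $\mathsf T\ne0$. Then $H$ is connected and its non-root degrees are at least two. Moreover,
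$$2\chi=(q+2r)+\sum_{i\ne0}(\deg i-2).\tag{5}$$
In particular, $\chi\ge1$ and $q+2r\le2\chi$.

In a nonzero term of (3), the two edges at a non-root vertex of degree two lie in the same block. This groups the edges into $e-v_2$ paths, where $v_2$ is the number of such vertices. By (5), $v-v_2\le2\chi$, so there are at most $3\chi$ paths. Thus (3) has at most $(D+1)^{3\chi}\le D^{6\chi}$ nonzero terms. Since $\sum_h\operatorname{rk}B_h\ge\operatorname{rk}H=v$, (4) gives
$$|\mathsf T|\le D^{6\chi}M^{-v}.$$

**Step 4: counting lists.** A list with $\mathsf T\neq0$ fills $g$ slots with $v$ distinct indices, each used at least twice. By (5), there are $g-2v\le2\chi$ surplus slots. Choose these slots, match the other $2v$ slots in pairs, assign each surplus slot to a pair, and choose the indices. This gives at most $D^{4\chi}2^vv!\,N^v$ lists.

Since $v\le p+\chi$ and $2v\le D$, we have $2^vv!\le2^pp!\,D^\chi$. Using $N/M^2\le1/\delta$, we obtain
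$$\|\mathsf T\|^2:=\sum_{\text{lists}}\mathsf T^2\le2^pp!\sum_{\chi\ge\max(1,\,q/2+r)}D^{17\chi}\delta^{\chi-e}.\tag{6}$$

**Step 5: the norm.** The sum over lists in $P_{pqr}$ equals $\langle\mathsf T\otimes\Omega,t^{\otimes g}\rangle$, where $\Omega$ is a tensor product of $p+r$ copies of $I_d$ and $q$ copies of $u$. Its squared norm is
$$\sum_{\pi}\langle\mathsf T,\pi\mathsf T\rangle\langle\Omega,\pi\Omega\rangle,$$
summed over permutations $\pi$ of the $g$ slots. Each $\langle\Omega,\pi\Omega\rangle$ is a power of $d$ times $\|u\|^{2q}$, and so is nonnegative. The sum is therefore at most
$$\|\mathsf T\|^2\sum_\pi\langle\Omega,\pi\Omega\rangle=\|\mathsf T\|^2\,\Big\|\,|\tau|^{2(p+r)}\langle\tau,u\rangle^q\Big\|_*^2,\qquad\tau\in\mathbb R^d .$$

Applying the Laplacian $j$ times gives $\|\,|\tau|^{2j}\|_*^2=2^jj!\,d(d+2)\cdots(d+2j-2)$. For $j=p+r$ this is at most $2\cdot2^pp!\,D^rd^{p+r}$, because $D^2\le d$. By rotation invariance, each further factor $\langle\tau,u\rangle$ multiplies the squared norm by at most $D\|u\|^2\le2Dd$.

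The squared prefactor of $P_{pqr}$ is at most $s^{2e}/(2^pp!)^2$. Combine this with (6), $s^2d=\delta$, $p+q+r\le e$ and $(2D)^{q+r}\le D^{4\chi}$ to get
$$\|P_{pqr}\|_*^2\le2\sum_{\chi\ge1}(D^{21}\delta)^\chi\le4D^{21}\delta .$$
There are at most $D^3$ triples $(p,q,r)$. The triangle inequality gives the bound $2D^{14}\sqrt\delta$. ∎

### A.2 Proof of Theorem 1

By symmetry we take $k=1$.

**Catastrophic forgetting.** With probability $1-o(1)$ we have $N\le(1+\varepsilon)Mn\le M^2/\delta$. Condition on such an $N$, on the training labels and on the seed. We may assume $\mathbb EF^2\le4$, since otherwise the risk exceeds $1$.

The pair $(y,\bar\mu)$ is independent of $(Y,u)$, and $x=y(\bar\mu+u)$. The prediction is $f_{x,\bar\mu}(Y)$ for a polynomial $f_{x,\bar\mu}$ of degree at most $D=\lfloor\delta^{-1/30}\rfloor$. Let $h(x,\bar\mu)$ be the mean of this polynomial under the unconditional law of $Y$, and let $G=\{\|u\|^2\le2d\}$. Jensen's inequality and Lemma 1 give
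$$\|y-F\|_{L^2}\ge\big\|\mathbf 1_G\,(y-\mathbb E[F\mid y,\bar\mu,u])\big\|_{L^2}\ge\|\mathbf 1_G\,(y-h)\|_{L^2}-4\delta^{1/30}.$$

Given $\bar\mu$ and $y=\pm1$, the input $x$ has law $\mathcal N(\pm\bar\mu,\omega I)$, with $\omega$ as in Section A.1. These two laws are within total variation distance $\|\bar\mu\|$. Let $p_\pm$ be their densities restricted to $G$. Since
$$\tfrac12p_+(1-h)^2+\tfrac12p_-(1+h)^2\ge\min(p_+,p_-),$$
we obtain
$$\mathbb E\,\mathbf 1_G(y-h)^2\ge1-\mathbb E\|\bar\mu\|-2\mathbb P(G^c)\ge1-\alpha/\sqrt M-o(1)=1-o(1).$$

**Retention.** In this part, a random $o(1)$ is a quantity that is w.o.p. below any fixed positive constant. For matrices we use the operator norm.

Output $0$ unless $|N/(Mn)-1|\le n^{-1/4}$, which holds with probability $1-o(1)$. Condition on such an $N$. Split the buffer into its first $N_1=\lfloor(1-\varepsilon/2)N\rfloor$ examples and the remaining $N_2$. Each task has $(1+o(1))N_i/M$ examples in part $i$. Let $Z$ be the matrix of signed inputs of the first part, and set
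$$\bar n=\frac{N_1}M,\qquad H=\frac{Z^\top Z-N_1I}{\bar n\alpha^2},\qquad\kappa=\frac{\sqrt{N_1d}}{\bar n\alpha^2}.$$
Then $\kappa^2\le(1-\varepsilon)/(1-\varepsilon/2)+o(1)$, so $(1-\kappa)^2\ge g$ for a constant $g=g(\varepsilon)>0$. In the analysis we may pass to a subsequence along which $\kappa$ converges.

Write $Z=U\mu+\Xi$, where $U$ is the $N_1\times M$ membership matrix and $\mu$ has rows $\mu_m$. Let $\Pi$ be the projection onto the span of the signals. By Lemma 6(i),
$$\mu\mu^\top=\alpha^2(I+o(1)),\qquad\|U^\top\Xi\|\lesssim\sqrt{\bar nd}.$$
Since $d=o(n\alpha^2)$, it follows that
$$H=\Pi+B+o(1),\qquad B=\frac{\Xi^\top\Xi-N_1I}{\bar n\alpha^2},\qquad\|B\|\le2\kappa+o(1).$$

Let $\mathsf S$ be the adjacency operator of the half-line $\{0,1,2,\dots\}$. Its spectral measure at $e_0$ is the semicircle law. For each fixed $j$,
$$\Pi B^j\Pi=\langle e_0,(\kappa\mathsf S)^je_0\rangle\,\Pi+o(1).$$
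This is trivial if $\kappa\to0$. Otherwise $N_1/d\to\infty$, and it follows from Lemma 6(ii) and (iii). Expanding $(B+\Pi)^j$ and using polynomial approximation, we get for every fixed continuous $\varphi$
$$\Pi\varphi(H)\Pi=\langle e_0,\varphi(\kappa\mathsf S+e_0e_0^\top)e_0\rangle\,\Pi+o(1).\tag{7}$$

The operator in (7) has eigenvector $(\kappa^i)_{i\ge0}$, with eigenvalue $1+\kappa^2\ge2\kappa+g$ and spectral mass $1-\kappa^2$. It is a positive rank-one perturbation of $\kappa\mathsf S$, so the rest of its spectrum lies in $[-2\kappa,2\kappa]$. This is the usual outlier formula (Benaych-Georges and Nadakuditi, 2011).

By Lemma 6(iv), choose a polynomial $p:[-5,5]\to[0,1]$ of degree $O(\log d)$ that is at most $1/d$ below $2\kappa+g/3$ and at least $1-1/d$ above $2\kappa+2g/3$. Put $\Gamma=p(H)$. Up to an error $1/d$, the polynomial $p$ lies between two fixed continuous functions that vanish on $[-2\kappa,2\kappa]$ and equal $1$ at $1+\kappa^2$. So (7) gives
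$$\Pi\Gamma\Pi=(1-\kappa^2)\Pi+o(1).$$

By Weyl's inequality, at most $M$ eigenvalues of $H$ exceed $2\kappa+g/3$. Hence $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le M+1$.

The noise in the signed test input $z_0$ and in the second part is independent of $\Gamma$. By the tail bounds for Gaussian linear and bilinear forms, it changes $\langle z_0,\Gamma z_i\rangle$ by at most $d^\zeta(\alpha+\sqrt M)$ w.o.p., for any fixed $\zeta>0$. This is $o(\alpha^2)$ for small $\zeta$. Thus, uniformly over $i>N_1$,
$$\frac{\langle z_0,\Gamma z_i\rangle}{(1-\kappa^2)\alpha^2}=\mathbf 1\{k_i=1\}+o(1).$$

By Lemma 6(iv), there is an odd polynomial $\psi$ of degree $O(\log d)$ that is within $d^{-2}$ of $0$ on $[-1/4,1/4]$ and within $d^{-2}$ of $1$ on $[3/4,5/4]$. Define
$$F(x)=\frac M{N_2}\sum_{i>N_1}\psi\Big(\frac{\langle x,\Gamma z_i\rangle}{(1-\kappa^2)\alpha^2}\Big).$$
Then $yF(x)=F(z_0)=1+o(1)$. This predictor has degree $O(\log^2d)$ and is computable in polynomial time.

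The absolute values of its coefficients sum to at most $\exp(\mathrm{polylog}\,d)$, so $\mathbb EF^4\le\exp(\mathrm{polylog}\,d)$. By Cauchy–Schwarz, the exceptional events contribute $o(1)$ to the risk.

**No statistical barrier.** Let $n_0=\lfloor n/2\rfloor$. W.o.p., all $n_m$ lie in $[n_0,2n]$, and $\langle\mu_k,\mu_m\rangle=\alpha^2(\mathbf 1\{k=m\}+o(1))$ uniformly. Gaussian concentration and a union bound also show that the average noise of every $n_0$-subset has norm at most $\sqrt{d/n_0}+2\sqrt{\log N}=o(\alpha)$.

The mean of a subset with task proportions $\pi_m$ therefore has squared norm $\alpha^2(\sum_m\pi_m^2+o(1))$. Keep the means with squared norm at least $0.999\alpha^2$. Each is within $0.01\alpha$ of some $\mu_m$, and every $\mu_m$ is approximated in this way. A maximal $\alpha/2$-separated subfamily thus contains exactly one vector per task.

Given $x$, select the vector $w$ of this subfamily that maximizes $|\langle w,x\rangle|$, and output $\operatorname{sign}\langle w,x\rangle$. W.o.p. the test noise changes all $M$ inner products by $o(\alpha^2)$, so the output is correct. ∎

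### A.3 Learning Dynamics under Data Replay

Let $Q=d^{\Delta/20}$, so that $L\le Q$. Conditions 1 and 2 give $\gamma=\alpha^2\sqrt\rho$ and
$$\frac Q\alpha=o(\rho),\qquad L\sqrt\rho=o(1),\qquad\frac{LQ}\alpha\sqrt{\frac dn}=o\Big(\frac{\rho\alpha^2}{\sqrt d}\Big),\qquad\alpha^2\le\sqrt d.\tag{8}$$
We write $\mathrm{rms}_k$ for the root mean square over $z\in S_k$.

**Lemma 4.** *With probability at least $1-1/d-e^{-Q^2/5}$, the biases differ pairwise by at least $\beta/K$, and the following hold for all $k\le M$, all signed training inputs $z$ and all $h\in\mathbb R^d$:*

1. *$n/2\le n_k\le2n$, $\ \|z\|\le2\sqrt d$ and $\|\bar z_k\|=(1+o(1))\alpha$;*
2. *$\big|\langle\bar z_k,z\rangle-\|\bar z_k\|^2\mathbf 1\{z\in S_k\}\big|\le Q\|\bar z_k\|$;*
3. *$\mathrm{rms}_k\langle h,z-\bar z_k\rangle\lesssim\sqrt{d/n}\,\|h\|$, and hence $\mathrm{rms}_k\langle h,z\rangle\lesssim\alpha\|h\|$.*

*Proof.* The gap condition fails with probability at most $R^2/K=1/d$. Item 1 is Poisson and Gaussian concentration, together with $d/n=o(\alpha^2)$.

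For item 2, condition on the sample sizes. The vector $z-\bar z_k$ if $z\in S_k$, or $z$ otherwise, is a centered Gaussian with covariance at most $2I$ and is independent of $\bar z_k$. Item 3 follows from Lemma 6(i). A union bound completes the proof, since $\log(Mn)=o(Q^2)$. ∎

We work on this event from now on. Let $w\in\mathcal C_k$, $\theta=\langle w,\bar z_k\rangle$ and $\epsilon(z)=\langle w,z\rangle-\theta\mathbf 1\{z\in S_k\}$. Lemma 4 and (8) give, for every task $k'$,
$$|\epsilon(z)|\le\rho\theta,\qquad\mathrm{rms}_{k'}\,\epsilon\lesssim\theta Q/\alpha,\qquad\gamma\|w\|^2=(1+o(1))\sqrt\rho\,\theta^2.\tag{9}$$

Put $\beta'_r=\beta_r-\gamma\|w_r\|^2$. As functions of $s=\langle w_r,z\rangle$, the output and slope of neuron $r$ are
$$f_r(s)=\sigma(\beta_r'+s)-\sigma(\beta_r'-s),\qquad p_r(s)=\sigma'(\beta_r'+s)+\sigma'(\beta_r'-s).$$
We have $\nabla_{w_r}F=p_rz-2\gamma\tilde p_rw_r$, where $|\tilde p_r|\le p_r$. With $\ell(z)=1/(1+e^{F(W,z)})$, the update in stage $m$ is
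$$w_r^+=(1-\eta\lambda)w_r+\eta\sum_{k\le m}G_{rk},\qquad G_{rk}=\frac1n\sum_{z\in S_k}\ell(z)\nabla_{w_r}F(W,z).$$

We use three direct consequences of these formulas.

- **(a)** The absolute outputs of all small neurons sum to $O(R(d\beta)^{3/2})\le\beta$.
- **(b)** Let $w_k\in\mathcal C_k$, $\theta_k^3\le2L$ and $z\notin S_k$. By (9), $|f_k|\le|\langle w_k,z\rangle|\le\rho\theta_k$. If $\theta_k\ge1$, both pre-activations are at most $2\beta+\rho\theta_k-(1-o(1))\sqrt\rho\,\theta_k^2<0$. The neuron then has zero output and zero gradient at $z$.
- **(c)** If $\gamma\|w_r\|\le\sqrt d$, then $\|\nabla_{w_r}F\|\lesssim d^{3/2}(\beta+\|w_r\|)^2$. So for any set of tasks on which $\ell\le\ell_0$, we have $\sum_k\|G_{rk}\|\le K^2\ell_0(\beta+\|w_r\|)^2$.

Let $\mathcal C_k'\subset\mathcal C_k$ be the cone defined with $\rho/2$ in place of $\rho$.

**Lemma 5 (Signal Alignment).** *Consider a regular iterate of stage $m$, and let $k\le m$ satisfy $w_k\in\mathcal C_k$. Put $\bar\ell_k=1/(1+e^{f_k(\theta_k)})$. Then $\ell=(1+o(1))\bar\ell_k$ uniformly on $S_k$, and*
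$$G_{kk}=P(\bar z_k+e)-\gamma P'w_k,$$
*where $P\asymp\bar\ell_k(\beta+\theta_k)^2$, $|P'|\le2P$ and $\|e\|=o(\rho\alpha^2/\sqrt d)$. In particular, $\bar z_k+e\in\mathcal C_k'$.*

*Moreover, $\bar\ell_k\asymp1$ if $\theta_k\le1$, and $f_k(\theta_k)=(1+o(1))\theta_k^3$ if $\theta_k\ge1$. Hence $\ell\le\lambda^{0.9}$ on every settled task.*

*Proof.* Write $\theta=\theta_k$. By (8) and (9), $\gamma\|w_k\|^2=o(\theta)$. This gives the claims about $f_k(\theta)$ and $\bar\ell_k$. It also gives $p_k(s)\asymp(\beta+\theta)^2$ and $|p_k'(s)|\lesssim\beta+\theta$ whenever $|s-\theta|\le\rho\theta$.

On $S_k$, the difference $F(W,z)-f_k(\theta)$ has three sources.

- The fluctuation of neuron $k$ is $O(L\rho)$ uniformly and $O(LQ/\alpha)$ in root mean square, by (9).
- Neuron $m$, if $m\ne k$ and it is not small, obeys the same two bounds, by (b) and (9).
- The small neurons contribute at most $\beta$.

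The other neurons are silent. The function $F\mapsto\log(1+e^F)$ is 1-Lipschitz, so $\ell=(1+o(1))\bar\ell_k$ and
$$\ell(z)\,p_k(\langle w_k,z\rangle)=\bar\ell_k\,p_k(\theta)(1+\zeta(z)),\qquad\max_{S_k}|\zeta|=o(1),\quad\mathrm{rms}_k\,\zeta\lesssim LQ/\alpha .$$

Take $P=n^{-1}\sum_{S_k}\ell p_k$ and $P'=2n^{-1}\sum_{S_k}\ell\tilde p_k$. Since $\sum_{S_k}(z-\bar z_k)=0$,
$$e=\frac{\sum_{S_k}\zeta(z)(z-\bar z_k)}{\sum_{S_k}(1+\zeta(z))}.$$
Cauchy–Schwarz and item 3 of Lemma 4 give $\|e\|\lesssim(LQ/\alpha)\sqrt{d/n}$. Now apply (8). ∎

### A.4 Proof of Theorem 2

**Proof of Lemma 2.** Consider a regular iterate and a neuron $k\le m$ with $w_k\in\mathcal C_k$ and $\theta_k\ge1$. By (b), only task $k$ acts on it. Lemma 5 gives
$$w_k^+=(1-\eta\lambda-\eta\gamma P')\,w_k+\eta P(\bar z_k+e).\tag{10}$$
Both coefficients are nonnegative, so $w_k^+\in\mathcal C_k$. Since $\gamma\theta_k=o(\alpha^2)$,
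$$\theta_k^+-\theta_k=\eta\big[(1+o(1))\alpha^2P-\lambda\theta_k\big].\tag{11}$$

If $\theta_k^3\le0.96L$, then $\bar\ell_k\ge\lambda^{0.97}$, and (11) gives
$$\theta_k^+-\theta_k\gtrsim\eta\alpha^2\bar\ell_k .\tag{12}$$
If $\theta_k^3\ge1.9L$, then $\bar\ell_k\le\lambda^{1.8}$, and (11) is negative. In every case one step changes $\theta_k^3$ by $o(1)$, because $\eta\le\lambda$. So $\theta_k^3$ cannot leave $[0.95L,2L]$. ∎

**Proof of Lemma 3.** We argue by induction over the steps of the stage. By Lemma 2, the neurons $k<m$ remain settled as long as the iterates are regular. It therefore suffices to control the neurons $r\ge m$.

*A reference trajectory.* Let $V(0)=0$ and $\dot V=\Phi(V)$, where
$$\Phi(V)=\frac1{2n}\sum_{z\in S_m}\big[\sigma'(1+\langle V,z\rangle)+\sigma'(1-\langle V,z\rangle)\big]z .$$
Let $V\in\mathcal C_m$ and $\phi=\langle V,\bar z_m\rangle$. By (9), the bracket is of order $(1+\phi)^2$, with relative fluctuations $O(\rho)$ uniformly and $O(Q/\alpha)$ in root mean square. As in Lemma 5, it follows that $\Phi(V)\in\mathcal C_m'$ and $\langle\Phi(V),\bar z_m\rangle\asymp\alpha^2(1+\phi)^2$.

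The Euler approximations of the equation stay in the closed convex cone $\mathcal C_m'$, and so does the solution. Hence $\dot\phi\asymp\alpha^2(1+\phi)^2$ and $\|V\|\asymp\phi/\alpha$. The solution blows up at a time $\tau_*\asymp\alpha^{-2}$, and
$$1+\phi(\tau)\asymp\frac{\tau_*}{\tau_*-\tau}.\tag{13}$$

Within distance $d^{-1/2}$ of $V(\tau)$, all inner products with $z\in S_m$ are $O(1+\phi(\tau))$. By item 3 of Lemma 4, on this ball
$$\|\nabla\Phi\|\lesssim\alpha^2(1+\phi(\tau)),\qquad\text{so}\qquad\|\nabla\Phi\|\le\frac{C_0}{\tau_*-\tau}.\tag{14}$$
The absolute constant $C_0$ does not depend on $A$.

*Phase 1: the race.* Set $\tau_1=(1-K^{-6})\tau_*$, $h_r=\eta\beta_r$ and $t_1=\lfloor\tau_1/h_m\rfloor$. For $r\ge m$, let $U_r=w_r/\beta_r$. As long as all $\|U_r\|\le K^7$, these neurons are small, the iterate is regular, and
$$U_r^+=U_r+h_r\big(\Phi(U_r)+\mathrm{err}\big),\qquad\|\mathrm{err}\|\le\beta K^{C}.$$
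Here and below, $C$ denotes an absolute constant independent of $A$. The error has four sources.

- On $S_m$ we have $|\ell-1/2|\le\beta$, by (a) and (b).
- The radial term shifts the rescaled pre-activations by $\gamma\beta_r\|U_r\|^2$. It also adds a vector of norm at most $2\gamma\beta_r\|U_r\|$ to $z$ in the gradient.
- Weight decay contributes $\lambda\|U_r\|/\beta_r\le\beta\|U_r\|$.
- The settled tasks contribute at most $K^2\lambda^{0.9}(1+\|U_r\|)^2$, by (c).

On $[0,\tau_1]$ we have $\|V\|\le K^6$ and $\|\ddot V\|\le K^C$. Let $E_t=\|U_r^{(t)}-V(th_r)\|$, so that $E_0\le\sqrt\beta$. For $t<t_1$, while these errors are at most $d^{-1/2}$ for all $r\ge m$, (14) gives
$$E_{t+1}\le\Big(1+\frac{C_0h_r}{\tau_*-th_r}\Big)E_t+h_r\beta K^C .$$
The product of the amplification factors is at most
$$\exp\int_0^{\tau_1}\frac{C_0\,d\tau}{\tau_*-\tau}=K^{6C_0}.$$
For large $A$, this gives $E_t\le K^{6C_0}(\sqrt\beta+\beta K^C)\le K^{-2}$, which closes the induction up to step $t_1$.

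For $r>m$, the gap between the biases gives $t_1h_r\le(1-1/(2K))\tau_*$. By (13), and since $V$ lies in the narrower cone $\mathcal C'_m$, at step $t_1$ we have
$$w_m\in\mathcal C_m,\qquad\theta_m\asymp\beta K^6,\qquad\|w_r\|\le\beta K\quad(r>m).\tag{15}$$

*Phase 2: the winner fits the task.* From step $t_1$ on, we include $\|w_r\|\le\beta K^2$ for $r>m$ in the induction hypothesis. We verify it in the next part of the proof.

While $\theta_m<1$, Lemma 5 gives $P\asymp\theta_m^2$. By (c), the settled tasks exert on neuron $m$ a force $O(K^2\lambda^{0.9}P)$, which can be absorbed into the term $Pe$. So (10) and (11) hold for neuron $m$, and $w_m$ stays in $\mathcal C_m$.

Since $\theta_m\ge\beta\gg\lambda$, we get $\theta_m^+-\theta_m\asymp\eta\alpha^2\theta_m^2$. Thus $1/\theta_m$ decreases by an amount of order $\eta\alpha^2$ per step. Measure time as $\eta$ times the number of steps. By (15), $\theta_m$ reaches $1$ within time $O(1/(\alpha^2\beta K^6))$.

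After that, (12) applies until neuron $m$ is settled. This takes time at most $L\lambda^{-0.97}$, and summing (12) over these steps gives $\sum\eta\bar\ell_m\lesssim L/\alpha^2$. Over all of Phase 2 we therefore have
$$\sum_t\eta\max_{S_m}\ell\le\frac1{\beta K^6}.\tag{16}$$

*The other neurons stay small and return.* Let $r>m$ and $\|w_r\|\le\beta K^2$. By (c), the settled tasks exert a force at most $4K^6\beta^2\lambda^{0.9}\le\lambda\beta^{3/2}/2$. Hence
$$\|w_r^+\|\le(1-\eta\lambda)\|w_r\|+\tfrac12\eta\lambda\beta^{3/2}+4K^6\beta^2\,\eta\max_{S_m}\ell,\tag{17}$$
and the last term is absent once task $m$ is settled. By (15), (16) and (17), $\|w_r\|\le\beta K+4\beta<\beta K^2$ at every later step. This verifies the hypothesis, so all iterates are regular.

Phases 1 and 2 together take time at most $2/\beta+L\lambda^{-0.97}\le\lambda^{-2}/2$. During the remaining time, which is at least $\lambda^{-2}/2$, neuron $m$ stays settled by Lemma 2. By (17), the stage ends with
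$$\|w_r\|\le e^{-1/(2\lambda)}\beta K^2+\beta^{3/2}/2\le\beta^{3/2}.\qquad∎$$

**Proof of Theorem 2.** Training starts at $W=0$, so Lemma 3 applies to every stage by induction. All iterates are regular, and neuron $k$ is settled from the end of stage $k$ onward.

Call a signed test input $z$ from task $k$ *typical* if
$$\|z\|\le2\sqrt d,\qquad\langle\bar z_k,z\rangle\ge\tfrac34\|\bar z_k\|^2,\qquad|\langle\bar z_r,z\rangle|\le Q\|\bar z_r\|\quad\text{for all }r\in[M]\setminus\{k\}.$$
By the Gaussian estimates used in Lemma 4, this fails with probability at most $e^{-Q^2/5}$, jointly over the signals, the training data and $z$. Now apply Markov's inequality and a union bound over $k$. W.o.p. over the signals and training data, the conditional failure probability is at most $\exp(-d^c)$ for every $k$.

Typicality does not depend on $W$. For a typical $z$, the proofs of (a) and (b) apply unchanged, so all neurons other than $k$ contribute $o(1)$ in total. The first pre-activation of neuron $k$ is at least $\theta_k/2$, and its second is negative. Therefore
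$$F(W,z)\ge\theta_k^3/8-o(1)>0 .$$

Finally, for the stated parameters there are $MT=\mathrm{poly}(M,d)$ steps, each costing $O(RMnd)$ operations. ∎

## B Supplementary Lemmas

**Lemma 6.** *Let $\Xi$ be an $N\times d$ standard Gaussian matrix.*

*(i) With probability at least $1-2e^{-t^2/2}$, every unit vector $h$ satisfies $\big|\,\|\Xi h\|-\sqrt N\,\big|\le\sqrt d+t$.*

*(ii) Suppose $d\to\infty$ and $N/d\to\infty$, and fix $\tau>0$. With probability $1-e^{-\Omega(d)}$, the empirical spectral distribution of $(\Xi^\top\Xi-NI)/\sqrt{Nd}$ is within Kolmogorov distance $\tau$ of the semicircle law on $[-2,2]$.*

*(iii) Let $B$ be symmetric with $\|B\|=O(1)$, let $\Pi$ be an independent uniformly random projection of rank $o(d)$, and fix $\tau>0$. With probability $1-e^{-\Omega(d)}$, we have $\|\Pi B\Pi-d^{-1}(\operatorname{tr}B)\Pi\|\le\tau$.*

*(iv) On a fixed interval, the step function $\mathbf 1\{t\ge t_0\}$ can be approximated to accuracy $d^{-3}$, outside a fixed-size neighborhood of $t_0$, by a $[0,1]$-valued polynomial of degree $O(\log d)$.*

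*Proof.* Part (i) is from Davidson and Szarek (2001).

In (ii), the convergence is the theorem of Bai and Yin (1988). Replacing one column of $\Xi$ changes the matrix by rank at most two, and so changes the distribution function by at most $2/d$. The bounded differences inequality, applied on a finite grid, gives the probability bound.

For (iii), apply concentration on the sphere to $\langle h,Bh\rangle$, and take a union bound over a $1/4$-net of the unit sphere in the range of $\Pi$. Such a net has size $e^{o(d)}$.

For (iv), rescale the interval to $[0,1]$ and use the polynomial $t\mapsto\mathbb P\{\mathrm{Bin}(j,t)\ge jt_0\}$ with $j=O(\log d)$. Hoeffding's inequality gives the stated accuracy. ∎
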